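\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\F}{\mathbb F}
\newcommand{\ee}{\mathfrak e}
\newcommand{\ii}{\mathrm i}
\newcommand{\mm}{\mathfrak m}
\newcommand{\D}{\mathcal D}
\DeclareMathOperator{\tr}{tr}

\title{\textbf{The Exact Testability Threshold for the non-Gaussian Dimension in Structural VARMA Models with Unrestricted Orders and Shock Distributions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

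\begin{document}
\maketitle

\begin{abstract}
Statistical identification of a possibly non-fundamental SVARMA model depends on its number of non-Gaussian shocks. We determine what a valid test can establish about this number when the reduced form is known, root location is unknown, and neither lag orders nor the kurtosis of the shocks are bounded in advance. The answer is a real number $\nu$. For independent shocks, it is the sum of their variance shares that cannot be split off as independent Gaussian noise. Let the data be stationary and ergodic, with a rational nonsingular spectrum and finite-dimensional densities. Then the hypothesis of i.i.d., mutually independent shocks, at most $r$ of them non-Gaussian, can be rejected with vanishing size and power tending to one if and only if $\nu>r$. If $\nu\le r$, power never exceeds $e$ times size. In particular, the independence assumptions alone are not consistently testable in this setting. A lower confidence bound that is valid in finite samples attains the threshold. The proof constructs all-pass matrix filters whose impulse responses imitate sample paths of a prescribed process.
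\end{abstract}

\section{Introduction}

An economic shock has to be identified before its effects can be measured. The statistical identification strategy (hereafter SIS) does this without economic restrictions. It assumes that the $d$ structural shocks are i.i.d.\ over time, mutually independent, and non-Gaussian. In a fundamental SVAR model, one Gaussian shock is allowed \citep{comon,lms}. The standard results for possibly non-fundamental SVARMA models allow none \citep{chan,gmr,velasco}. Much of the appeal of the SIS lies in the prospect of checking these assumptions against the data.

Several procedures address the number $d_{ng}$ of non-Gaussian shocks, called the non-Gaussian dimension. \citet{nordhausen} treat independent observations. \citet{maxand}, \citet{guay}, \citet{afs} and \citet{junare} treat fundamental SVAR models. \citet{cabello} removes fundamentalness. He notes that the reduced-form (hereafter RF) errors are then an unknown all-pass filter of the shocks. He counts the skewed or non-mesokurtic shocks by the rank of a matrix of higher-order spectra, which no such filter changes, and he supports a sequential bootstrap test of this rank by simulations.

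The rank does not depend on the roots or the order of the all-pass filter. This is valuable, because the reduced form does not reveal that order. However, it leaves open whether any \emph{test} can be as robust as the rank. Can a procedure control its size over the whole model and still detect more than $r$ non-Gaussian shocks? If so, for which data?

This paper answers both questions. We define an effective non-Gaussian dimension $\nu\in[0,d]$ of a stationary process. In a structural model with independent unit-variance shocks,
\[
\nu=\sum_{j=1}^d(1-\gamma_j),
\]
where $\gamma_j$ is the largest variance of an independent Gaussian summand of shock $j$. Take the reduced form as known. Let the null hypothesis contain all structural models with this reduced form and $d_{ng}\le r$, with no common bound on orders or moments. Let the data be stationary and ergodic, with finite-dimensional densities; they need not be linear. If $\nu\le r$, every test of size $\alpha$ has power at most $e\alpha$, at every sample size (Theorem~\ref{th:converse}). If $\nu>r$, an explicit test with finite-sample validity is consistent (Theorem~\ref{th:bound}). For an estimated reduced form the first statement holds a fortiori, and the second holds given a valid, shrinking confidence set for the spectral density.

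Thus the number of non-Gaussian shocks that the data can certify is $\lceil\nu\rceil$, and every value between $0$ and $d$ occurs. The identification condition $d_{ng}=d$ can be certified exactly when $\sum_j\gamma_j<1$. The case $r=d$ shows that serial and mutual independence cannot be consistently tested by themselves. These statements concern size over the whole model, as in \citet{bahadur}. They do not contradict asymptotic results for one fixed model of finite order.

The closest earlier result is due to \citet{bb96,bb97}. They show that limits of scalar moving averages include Poisson sums of copies of a stationary process. That device, and the resulting factor $e$, are theirs. Their approximating filters have unrestricted gain. Ours must reproduce the given spectral density at every frequency, so they must be all-pass. This constraint creates the threshold, and it is the main difficulty of the proof, since it contains a flat polynomial problem. We meet it in two steps. One is a vector-valued construction, which we believe is new: the covariance matrix of a function with a prescribed distribution can be divided among its Fourier coefficients in an essentially arbitrary way (Lemma~\ref{le:split}). The other adapts the method that \citet{oa,ob} used for flat polynomials with coefficients $\pm1$, namely quadratic phases on an auxiliary torus, balanced frequency boxes, and packing by hypergraph matchings. We prove the version that we need. Our confidence bound follows the one-sided inference principle of \citet{donoho}. The use of characteristic functions to bound a Gaussian noise variance appears in \citet{matias}.

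Section 2 gives the model. Section 3 defines $\nu$ and proves the bound on power. Section 4 constructs the confidence bound. Section 5 applies the results to common shock distributions and to point estimation. Section 6 concludes.

\section{Model and Assumptions}

The structural model is that of \citet{cabello}. A $d$-dimensional process is the stationary solution of
\begin{equation}\label{eq:model}
\Phi(L)y_t=\Theta(L)B\varepsilon_t,\qquad \det\Phi(z)\det\Theta(z)\ne0\quad\text{for }|z|=1 .
\end{equation}
Here $L$ is the lag operator, $\Phi$ and $\Theta$ are real matrix polynomials with $\Phi(0)=\Theta(0)=I$, and $B$ is nonsingular.

\begin{assumption}\label{as:shocks}
The vectors $\varepsilon_t$ are i.i.d., with mutually independent components of mean zero, variance one and finite eighth moment. Exactly $d_{ng}$ components are non-Gaussian.
\end{assumption}

Frequencies belong to $\T=\R/\Z$, and $\ee(x)=\exp(2\pi\ii x)$. A filter $C(L)=\sum_kC_kL^k$ has transfer function $C[\lambda]=\sum_kC_k\ee(-k\lambda)$. Its coefficients are real exactly when $C[-\lambda]=\overline{C[\lambda]}$. Spectral densities are normalized by $\E y_{t+k}y_t'=\int\ee(k\lambda)f(\lambda)\,d\lambda$, and $\|f\|_\infty$ is the supremum of the operator norm. Stationarity is always strict. The law $P$ of the data need not belong to the structural model.

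\begin{assumption}\label{as:data}
Under $P$, the process $y$ is centered, stationary and ergodic. Its spectral density is $f=\Psi[\lambda]\Psi[\lambda]^*$, where $\Psi(z)$ is a real rational matrix that is finite and nonsingular for $|z|\le1$. For each $T$, the sample $(y_1,\dots,y_T)$ has a Lebesgue density.
\end{assumption}

Every model \eqref{eq:model} has a spectral density of this form. The standardized RF errors $u_t=\Psi(L)^{-1}y_t$ have spectral density $I$. In the structural model, $u_t=\delta(L)\varepsilon_t$ with $\delta=\Psi^{-1}\Phi^{-1}\Theta B$. This filter is \emph{all-pass}, which means that $\delta[\lambda]$ is unitary.

For $r\in\{0,\dots,d\}$, let $\mathcal M_r(f)$ be the set of laws that satisfy \eqref{eq:model} and Assumption~\ref{as:shocks}, have spectral density $f$, and have $d_{ng}\le r$. Orders and eighth moments are finite for each member, but have no common bound. A test is a measurable function $\varphi(y_1,\dots,y_T)\in[0,1]$, which may depend on $f$. Its size is
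\[
\alpha_r(\varphi)=\sup_{Q\in\mathcal M_r(f)}\E_Q\varphi .
\]

\section{Gaussian Components and non-Gaussian Dimension}

\subsection{Effective number of non-Gaussian shocks}

A \emph{Gaussian component} of $y$ is a centered stationary Gaussian process $g$ such that $y$ has the law of $x+g$, for some stationary $x$ independent of $g$. Then $x$ is centered with finite variance, and $g$ has a spectral density $h$ with $0\le h\le f$. Let $\mathcal H_s(f)$ be the set of spectral densities $h$ of real processes such that
\[
0\le h\le f,\qquad \tr(f^{-1}h)\ge d-s\qquad\text{almost everywhere}.
\]
The \emph{effective non-Gaussian dimension} is
\begin{equation}\label{eq:nu}
\nu=\inf\{s\in[0,d]:\ y\text{ has a Gaussian component with spectral density in }\mathcal H_s(f)\}.
\end{equation}
The value $s=d$ is always admissible, with $g=0$.

For a finitely supported sequence $\theta=(\theta_1,\theta_2,\dots)$ in $\R^d$, write $\theta\cdot y=\sum_t\theta_t'y_t$, $\|\theta\|_1=\sum_t|\theta_t|$ and $\phi(\theta)=\E\exp(\ii\theta\cdot y)$. Let $q_h(\theta)$ be the variance of $\theta\cdot g$ when $g$ has spectral density $h$.

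\begin{lemma}\label{le:closed}
Let $y$ be centered and stationary, with a continuous positive definite spectral density $f$. Let $f_n\to f$ uniformly, $s_n\to s$ and $h_n\in\mathcal H_{s_n}(f_n)$. Suppose that $\chi_n(\theta)\exp(-q_{h_n}(\theta)/2)\to\phi(\theta)$ for all rational $\theta$, where the $\chi_n$ are characteristic functions of random sequences. Then $y$ has a Gaussian component with spectral density in $\mathcal H_s(f)$. In particular, the infimum in \eqref{eq:nu} is attained.
\end{lemma}

\begin{proof}
Along a subsequence, $h_n$ converges weak$^*$ in $L^\infty$ to some $h$. The constraints pass to the limit, so $h\in\mathcal H_s(f)$, and $q_{h_n}\to q_h$. On rational vectors, $\phi\exp(q_h/2)$ is a limit of positive definite functions. It is also shift invariant, and continuous in any finite set of coordinates. By the theorems of Bochner and Kolmogorov, it is the characteristic function of a stationary process $x$.
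\end{proof}

We now compute $\nu$ in model \eqref{eq:model}. The filter $\Phi^{-1}\Theta B$ and its inverse are absolutely summable. They map Gaussian components to Gaussian components and preserve $\tr(f^{-1}h)$. So we may take $y=\varepsilon$ and $f=I$. If $g$ is a Gaussian component with $h\in\mathcal H_s(I)$, then
\[
d-s\le\int\tr h=\tr\E g_0g_0' .
\]

Let $\gamma_j$ be the largest variance of a Gaussian convolution factor of the law of $\varepsilon_{j,t}$. The maximum exists by L\'evy's continuity theorem. Since $g_{j,0}$ is such a factor, $d-s\le\sum_j\gamma_j$. When the components of $\varepsilon_t$ are independent, splitting each shock separately attains this bound.

Suppose instead that the vector $\varepsilon_t$ is infinitely divisible, with Gaussian covariance matrix $\Sigma_0$ in its L\'evy--Khintchine representation. Then $-2\tau^{-2}\log|\E\exp(\ii\tau v'\varepsilon_t)|\to v'\Sigma_0v$ as $\tau\to\infty$. Hence $\E g_0g_0'\le\Sigma_0$, and the Gaussian part of the representation attains this bound. We have proved the following.

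\begin{proposition}\label{pr:formula}
Let $y$ satisfy \eqref{eq:model} with i.i.d.\ shock vectors of mean zero and covariance $I$. If their components are independent, then $\nu=\sum_j(1-\gamma_j)\le d_{ng}$. If the vectors are infinitely divisible, then $\nu=d-\tr\Sigma_0$.
\end{proposition}

A Gaussian shock contributes zero to $\nu$. A shock with no Gaussian summand contributes one. Any other shock contributes a fraction.

\subsection{Filters with prescribed coefficients}

We need a filter whose coefficients have a given distribution and whose transfer function stays near a given set. Parseval's identity links the two through their second moments. This subsection shows that matching second moments is enough. Closeness of laws refers to the quadratic Wasserstein distance $W_2$. The law of a function on a finite set or a torus is taken under the uniform distribution.

\begin{lemma}\label{le:count}
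Fix $J\ge2$, $K$ and $\rho>0$. Let $G$ run through finite vector spaces with $|G|\to\infty$, over fields $\F$ that may vary. Let $\xi_1,\dots,\xi_J\in\F^K$ be pairwise linearly independent, and let $S_1,\dots,S_J$ be random subsets of $G$. Assume that $G$ is partitioned into cells of bounded size, on which the restrictions of $(S_1,\dots,S_J)$ are independent. Assume also that $\Pr(\mu\in S_j)=\rho$ for all $j$ and all but $o(|G|)$ points $\mu$. Given the sets, let $\omega:\F^K\to G$ be a uniform linear map, and put
\[
P_j(\mu)=\Pr\nolimits_\omega(\omega\xi_l\in S_l\text{ for all }l\ne j\mid\omega\xi_j=\mu).
\]
Then $|S_j|/|G|\to\rho$ and $|G|^{-1}\sum_\mu|P_j(\mu)-\rho^{J-1}|\to0$ in probability.
\end{lemma}

\begin{proof}
Draw $\mu$ uniformly. Given $\mu$, draw $\omega$ and $\tilde\omega$ independently and uniformly among the maps that send $\xi_j$ to $\mu$. The $2J-2$ points $\omega\xi_l,\tilde\omega\xi_l$, $l\ne j$, are uniform and pairwise independent. With probability $1-o(1)$ they lie in different cells and none is exceptional. Averaging over the sets gives $\E P_j(\mu)\to\rho^{J-1}$ and $\E P_j(\mu)^2\to\rho^{2J-2}$, which proves the second claim. The same argument with two independent uniform points proves the first.
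\end{proof}

A centered function $F:\F_2^K\to\R^k$ has a Walsh expansion $F(\theta)=\sum_{\xi\ne0}a_\xi(-1)^{\xi\cdot\theta}$, and its covariance matrix is $\sum_\xi a_\xi a_\xi'$. If the nonzero $\xi$ are partitioned into classes, we call the sum of $a_\xi a_\xi'$ over one class its \emph{class matrix}.

\begin{lemma}\label{le:split}
Let $X$ be a centered random vector in $\R^k$ with covariance $\Sigma_1+\dots+\Sigma_m$, where each $\Sigma_i$ is positive semidefinite. There are centered functions on spaces $\F_2^K$, with partitions into $m$ classes, whose laws converge to that of $X$ and whose class matrices converge to $\Sigma_1,\dots,\Sigma_m$.
\end{lemma}

The idea is to mix the unassigned coefficients until they look Gaussian, assign a fixed share of them by rejection sampling, and repeat. The mixing preserves both the law of the function and the earlier assignments.

\begin{proof}
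By restricting to the range of the covariance and changing coordinates, assume $\sum_i\Sigma_i=I$. By approximation, assume that each $\Sigma_i$ is positive definite. Standardize a large i.i.d.\ sample of size $2^K$ from $X$. This gives a function on $\F_2^K$ with mean zero, covariance $I$, and a law $\mathcal L$ as close to that of $X$ as we wish. We keep $\mathcal L$ fixed.

Consider all functions with law exactly $\mathcal L$, on all spaces $\F_2^K$ with $K\ge2$, and all partitions into classes $0,1,\dots,m$. Let $\mathcal A$ be the closure of the set of their tuples of class matrices. It contains $(I,0,\dots,0)$. Since $\Sigma_i\le I$, the density of $N(0,\Sigma_i)$ with respect to $N(0,I)$ is bounded and continuous. Let $\tau_i$ be $t$ times this density, where $t\in(0,1)$ is so small that $\tau_0=1-\sum_{i\ge1}\tau_i\ge0$. We claim that, for $c>0$,
\begin{equation}\label{eq:step}
(cI,C_1,\dots,C_m)\in\mathcal A\ \Longrightarrow\ \big((1-t)cI,\ C_1+tc\Sigma_1,\dots,C_m+tc\Sigma_m\big)\in\mathcal A .
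\end{equation}
Iteration then gives $(0,\Sigma_1,\dots,\Sigma_m)\in\mathcal A$. Merging class $0$ into class $1$ proves the lemma.

To prove \eqref{eq:step}, take $F$ with law $\mathcal L$ and classes $i(\xi)$, whose class matrices $\tilde C_0,\dots,\tilde C_m$ are close to the tuple on the left. Colour the points of a large binary coordinate space $G$ independently and uniformly with $0,\dots,m$. Let $G_i$ be the set of points of colour $i$. Distinct nonzero vectors over $\F_2$ are pairwise linearly independent, so Lemma~\ref{le:count} applies to the sets $S_\xi=G_{i(\xi)}$, with $\rho=1/(m+1)$. Let $\Omega$ be the set of injective linear maps $\omega:\F_2^K\to G$ with $\omega\xi\in G_{i(\xi)}$ for all $\xi\ne0$. Non-injective maps form a vanishing fraction of all maps. So we can fix $G$ and a colouring such that, for $\omega$ uniform on $\Omega$, each $\omega\xi$ is arbitrarily close in total variation to uniform on $G_{i(\xi)}$. The matrices $C(\mu)=\sum_\xi\Pr(\omega\xi=\mu)a_\xi a_\xi'$ then satisfy
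\begin{equation}\label{eq:pool}
\sum_{\mu\in G_i}C(\mu)=\tilde C_i,\qquad
\frac1{|G_0|}\sum_{\mu\in G_0}\Big\|\frac{|G_0|}{c}C(\mu)-I\Big\|\le\eta ,
\end{equation}
where $\eta$ is as small as we wish.

Let $H$ be another binary coordinate space. For $b\in H$, draw $(\omega_b,\psi_b)$ independently and uniformly from $\Omega\times\F_2^K$. Define
\[
F^*(n,b)=F(\omega_b'n+\psi_b),\qquad (n,b)\in G\times H .
\]
Each transpose $\omega_b'$ is onto, so $F^*$ has law exactly $\mathcal L$. Its Walsh coefficients are
\[
a^*_{\mu,\beta}=\frac1{|H|}\sum_b(-1)^{\beta\cdot b}Y_{b,\mu},\qquad
Y_{b,\mu}=\sum_{\xi\ne0}1\{\omega_b\xi=\mu\}(-1)^{\xi\cdot\psi_b}a_\xi .
\]
For fixed $\mu$, the $Y_{b,\mu}$ are i.i.d., bounded and symmetric, with covariance $C(\mu)$. We now let $|H|\to\infty$.

If $\mu\in G_i$ with $i\ge1$, put every $(\mu,\beta)$ in class $i$. By Parseval's identity, these indices contribute $|H|^{-1}\sum_bY_{b,\mu}Y_{b,\mu}'$, which tends to $C(\mu)$ in probability. The sum over $\mu\in G_i$ tends to $\tilde C_i$.

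If $\mu\in G_0$, let $Z_{\mu,\beta}=(|H||G_0|/c)^{1/2}a^*_{\mu,\beta}$. Independently for each index, put $(\mu,\beta)$ in class $i\in\{0,\dots,m\}$ with probability $\tau_i(Z_{\mu,\beta})$. Every moment of $Z_{\mu,\beta}$ is bounded as $|H|\to\infty$. For $\beta\ne\tilde\beta$, the two sign patterns agree on exactly half of $H$. By symmetry, the law of $(Z_{\mu,\beta},Z_{\mu,\tilde\beta})$ is the same for all such pairs. By the central limit theorem, it converges to that of two independent $N(0,|G_0|C(\mu)/c)$ vectors. Chebyshev's inequality shows that the contribution of $\mu$ to class $i$ tends in probability to
\[
\frac c{|G_0|}\,\mathcal R_i\Big(\frac{|G_0|}cC(\mu)\Big),\qquad
\mathcal R_i(\Gamma)=\E[\tau_i(Z)ZZ'],\quad Z\sim N(0,\Gamma).
\]
The map $\mathcal R_i$ is continuous and $\|\mathcal R_i(\Gamma)\|\le\tr\Gamma$. By \eqref{eq:pool}, the sum over $\mu\in G_0$ therefore approaches $c\mathcal R_i(I)$ as $\eta\to0$. Finally, $\mathcal R_i(I)=t\Sigma_i$ for $i\ge1$ and $\mathcal R_0(I)=(1-t)I$. This proves \eqref{eq:step}.
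\end{proof}

The next lemma is a multidimensional form of the signed interval packing used in \citet{ob}. We rely on the theorem of \citet{ps}, in the maximum degree form of \citet{kahn}; see \citet[Theorem 2.4]{kang}. It states that for every $J$ and $\eta>0$ there is $\eta'>0$ with the following property. If a $J$-uniform hypergraph has degrees at most $D$, and any two vertices share at most $\eta'D$ edges, then its edges can be partitioned into at most $(1+\eta)D$ matchings.

\begin{lemma}\label{le:pack}
Let $\xi_1,\dots,\xi_J\in\Z^K$, $J\ge2$, be pairwise linearly independent, and let $\ell_{jl}$, $1\le j,l\le J$, be positive integers. For a prime $p$ and $\mu\in\F_p^J$, let $\mathcal B_j(\mu)\subset\T^J$ be the box with centre $\mu/p$ and sides $\ell_{j1}/p,\dots,\ell_{jJ}/p$. For each $\eta_0>0$ and all large $p$, there are $J\times K$ matrices $\omega_1,\dots,\omega_R$ over $\F_p$ such that
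\[
\mm=\sum_{b=1}^R\sum_{j=1}^J\big(1_{\mathcal B_j(\omega_b\xi_j)}+1_{\mathcal B_j(-\omega_b\xi_j)}\big)
\quad\text{satisfies}\quad\|\mm-1\|_{L^2}<\eta_0 .
\]
\end{lemma}

\begin{proof}
Put $G=\F_p^J$, $V_j=\prod_l\ell_{jl}$ and $\rho=1/(2\sum_jV_j)$. Fix a large $M$. Tile $\{1,\dots,(p-1)/2\}$ as far as possible by intervals of length $M$, and add their negatives. The products of these intervals are disjoint cubes. They come in opposite pairs and cover all but a fraction $O(M/p)$ of $G$.

Independently for each pair, choose an index $j$ with probability $2\rho V_j$, one of the two cubes uniformly, and one of the $V_j$ cosets of $\prod_l\ell_{jl}\Z$ uniformly. Put the points of that cube in that coset into $S_j$. The sets $S_j$ are disjoint, and each covered point lies in $S_j$ with probability $\rho$. Let $\bar\mm$ be the sum of the indicators of the boxes $\mathcal B_j(\pm\mu)$, over all $j$ and $\mu\in S_j$. Almost every point lies in exactly $V_j$ of the boxes $\mathcal B_j(\mu)$, $\mu\in G$, so $\bar\mm\le1/\rho$. The chosen boxes tile each rescaled cube away from its boundary. Hence $\|\bar\mm-1\|_{L^1}=O(1/M+M/p)$.

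For large $p$, the $\xi_j$ remain pairwise independent modulo $p$. Fix realizations of the sets along which the limits in Lemma~\ref{le:count} hold. Form a hypergraph with one edge $\{\omega\xi_1,\dots,\omega\xi_J\}$ for each $\omega$ such that $\omega\xi_j\in S_j$ for all $j$. By linearity all edges have the same multiplicity, so repeated edges cause no difficulty. There are $(\rho^J+o(1))|G|^K$ edges. The vertex $\mu\in S_j$ has degree $P_j(\mu)|G|^{K-1}$, and two vertices share at most $|G|^{K-2}$ edges.

Fix $\eta>0$. Only $o(|G|)$ vertices have $P_j(\mu)>(1+\eta)\rho^{J-1}$, and deleting them removes $o(|G|^K)$ edges. The quoted theorem gives a matching $\omega_1,\dots,\omega_R$ with $R\ge(1+\eta)^{-2}(\rho-o(1))|G|$. For this matching, $0\le\mm\le\bar\mm\le1/\rho$ and
\[
\int\mm=\frac R{\rho|G|}\ge(1+\eta)^{-2}-o(1).
\]
So $\mm$ is close to $1$ in $L^1$, and hence in $L^2$, once $M$ is large, $\eta$ is small and $p$ is large.
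\end{proof}

\begin{proposition}\label{pr:flat}
Let $X$ be a centered random vector and $W$ a random unit vector in $\R^k$, with $\E XX'=\E WW'$. Let $\D:\mathbb C^k\to[0,\infty)$ be $1$-Lipschitz, with $\D(zw)=\D(w)$ whenever $|z|=1$. For every $\eta>0$ there are $J$, a finite set $\Lambda\subset\Z^J$ and a function $c:\Lambda\to\R^k$ whose law is within $\eta$ of that of $X$, such that
\[
\int_{\T^J}\D\Big(|\Lambda|^{-1/2}\sum_{n\in\Lambda}c(n)\ee(-n\cdot\mu)\Big)^2d\mu<\E\D(W)^2+\eta .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: directions.} By Carath\'eodory's theorem, we may assume that $W$ takes finitely many values $w_i$, with probabilities $\pi_i$, without changing $\E WW'$ or $\E\D(W)^2$. Apply Lemma~\ref{le:split} with $\Sigma_i=\pi_iw_iw_i'$. Project the coefficients of class $i$ on the line $\R w_i$. This changes the function arbitrarily little in $L^2$.

Next replace each sign $(-1)^{\theta_l}$ by a product of $n_0$ square waves $\operatorname{sgn}\cos2\pi\theta_{l,a}$, $a\le n_0$, in separate variables on $\T$. The law is unchanged. Different Walsh characters become functions with real Fourier coefficients and disjoint Fourier supports. A square wave has the share $8/\pi^2$ of its energy at frequencies $\pm1$. Hence the frequency vectors with no coordinate equal to $\pm1$ carry a share at most $(1-8/\pi^2)^{n_0}$. Take $n_0$ large, discard these frequencies, and truncate the remaining series. We obtain, on a torus $\T^K$,
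\[
F(\theta)=\sum_{j=1}^J2a_j\cos(2\pi\xi_j\cdot\theta),\qquad 0\ne a_j\in\R w_{i(j)},\quad J\ge2 .
\]
The $\xi_j$ are primitive integer vectors, distinct up to sign, so they are pairwise linearly independent. The law of $F$ is arbitrarily close to that of $X$, and $\sum_{j:i(j)=i}2|a_j|^2$ is arbitrarily close to $\pi_i$. We normalize so that $\sum_j2|a_j|^2=1$.

\emph{Step 2: balancing.} This step follows \citet{ob}. Choose $v_l^0\in\R^K$ orthogonal to $\xi_l$ and to no other $\xi_j$. Put $v_l=v_l^0+\sigma t_l\xi_l$ with $t_l>0$. As $\sigma\downarrow0$,
\[
\sigma^{-1}\prod_{l=1}^J|\xi_j\cdot v_l|\ \longrightarrow\ t_j|\xi_j|^2\prod_{l\ne j}|\xi_j\cdot v_l^0| .
\]
Choose $t_j$ to make the limit $|a_j|^2$. Take $\sigma$ small, approximate the $v_l$ by rational vectors, and multiply them by a common denominator. Then $\ell_{jl}=|\xi_j\cdot v_l|$ are positive integers, and $V_j=\prod_l\ell_{jl}$ is nearly proportional to $|a_j|^2$. After an arbitrarily small change in the lengths of the $a_j$,
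\begin{equation}\label{eq:balance}
|a_j|^2=\rho V_j,\qquad \rho=1\Big/\Big(2\sum_jV_j\Big).
\end{equation}

\emph{Step 3: quadratic phases.} For $0<|\beta|<1$, we have in $L^2(\T)$, as $N\to\infty$,
\begin{equation}\label{eq:chirp}
\Big|N^{-1/2}\sum_{-N/2\le n<N/2}\ee\Big(\frac{\beta n^2}{2N}-n\mu\Big)\Big|\ \longrightarrow\ |\beta|^{-1/2}\,1\{|\mu|<|\beta|/2\}.
\end{equation}
Indeed, for $|\mu|<|\beta|/2$ the derivative of the phase is monotone and at most $|\beta|<1$ in absolute value. So the sum differs from the corresponding integral by $O(1)$ \citep[Lemma 4.8]{titchmarsh}, and the Fresnel integral gives pointwise convergence on this interval. Both sides of \eqref{eq:chirp} have norm one. By Fatou's lemma their inner product tends to one, which proves the claim.

Take a large prime $p$ and matrices $\omega_b$ from Lemma~\ref{le:pack}, and lift the matrices to the integers. For $\psi_b\in\T^K$, define $R$ blocks
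\[
c_b(n)=F\Big(\psi_b+\frac{\omega_b'n}p+\sum_{l=1}^J\frac{v_ln_l^2}{2Np}\Big),\qquad n\in[-N/2,N/2)^J\cap\Z^J .
\]
Translate the blocks to disjoint positions in $\Z^J$. This defines $c$ and $\Lambda$, with $|\Lambda|=RN^J$.

Expand each cosine into two exponentials, and apply \eqref{eq:chirp} in each coordinate with $\beta=\pm\xi_j\cdot v_l/p$. By \eqref{eq:balance}, the normalized Fourier transform of $c$ equals
\begin{equation}\label{eq:boxes}
\kappa\sum_{b,j,\pm}z_{b,j,\pm}(\mu)\,w_{i(j)}\,1_{\mathcal B_j(\pm\omega_b\xi_j)}(\mu),\qquad
\kappa^2=\frac{\rho p^J}R=\Big(\int\mm\Big)^{-1},
\end{equation}
with $|z_{b,j,\pm}|=1$, up to an $L^2$ error that vanishes as $N\to\infty$, uniformly in the $\psi_b$.

Where $\mm=1$, the value of $\D$ at \eqref{eq:boxes} is at most $\D(w_{i(j)})+|\kappa-1|$, where $j$ is the type of the covering box. The boxes of type $j$ have total measure $2|a_j|^2/\kappa^2$. Where $\mm\ne1$, the value is at most $(\D(0)+2\kappa)|\mm-1|$. Since $\|\mm-1\|_{L^2}$ is arbitrarily small, the integral of $\D^2$ exceeds $\sum_i\pi_i\D(w_i)^2$ by arbitrarily little.

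Finally, draw the $\psi_b$ independently and uniformly. The law of $c$ is then an average of $R$ independent random probability measures on the compact range of $F$, each with expectation equal to the law of $F$. The integral of any continuous function against it has variance $O(1/R)$, uniformly in $N$. Also $R\to\infty$ as $p\to\infty$. We may therefore choose $p$, then $N$, and then the $\psi_b$, so that both conclusions hold.
\end{proof}

\subsection{Imitation by $r$ Poisson shocks}

We first record that an all-pass filter can be approximated, up to a delay, by one that fits model \eqref{eq:model}.

\begin{lemma}\label{le:rational}
Let $U[\lambda]$ be measurable and unitary, with real coefficients, and let $\eta>0$. There are an integer $k$ and a real rational all-pass filter $\delta$, with no pole in $|z|\le1$ and $\det\delta(0)\ne0$, such that $\|\delta-L^kU\|_{L^2}<\eta$.
\end{lemma}

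\begin{proof}
Move the eigenvalues of $U$ slightly on $(0,1/2)$, so that they stay away from $-1$, and extend by conjugation. Then $S=(U-I)(U+I)^{-1}$ is bounded and skew-Hermitian. Its Fej\'er means $S_n$ are real Laurent polynomials, are skew-Hermitian on the circle, and converge to $S$ in $L^2$. Since $\|(I-S_n)^{-1}\|\le1$, the rational all-pass filters $2(I-S_n)^{-1}-I$ converge to $U$ in $L^2$. Fix one that is close to $U$, and call it $\delta^0$.

Let $a(z)$ be a real polynomial with roots in $|z|<1$ such that $a\delta^0$ has no pole there. Let $t_k$ be the remainder of $z^k$ modulo $a$. Multiplication by $z$ modulo $a$ has spectral radius less than one, so $t_k\to0$. For large $k$, the function
\[
b_k(z)=\frac{z^k-t_k(z)}{1-z^kt_k(1/z)}
\]
has modulus one on the circle, and its denominator has no zero in $|z|\le1$. Its numerator is divisible by $a$, and $b_k-z^k\to0$ uniformly on the circle. So $b_k\delta^0$ is all-pass, has no pole in the closed disc, and is close to $L^kU$. Compose it with $z\mapsto(z+\sigma)/(1+\sigma z)$, for a small real $\sigma$ at which its determinant is nonzero.
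\end{proof}

\begin{proposition}\label{pr:imitate}
Let $1\le r\le d$ and $s>0$. Let $x$ be a centered stationary process with spectral density $A/s$, where $0\le A\le I$ and $\tr A=r$ almost everywhere. Let $x^{(1)},x^{(2)},\dots$ be copies of $x$, let $N$ be Poisson with mean $s$, and let $g$ be centered Gaussian with spectral density $I-A$, all independent. There are filters $\delta_n$ as in Lemma~\ref{le:rational}, and shocks $\varepsilon^{(n)}$ satisfying Assumption~\ref{as:shocks} with $r$ standardized Poisson and $d-r$ Gaussian components, such that
\[
\delta_n(L)\varepsilon^{(n)}\ \longrightarrow\ x^{(1)}+\dots+x^{(N)}+g
\]
in finite-dimensional distributions.
\end{proposition}

\begin{proof}
Let $\Gamma(k)=\int\ee(k\lambda)A(\lambda)\,d\lambda$. Give the $d\times r$ filters the norm $\|C\|^2=r^{-1}\sum_k\|C_k\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. Let $\mathcal I$ be the set of complex filters with $C[\lambda]^*C[\lambda]=I_r$ almost everywhere. Its members have norm one. Let $\D$ be the distance to $\mathcal I$. Then $r\D(C)^2$ is the integral of the squared Frobenius distance from $C[\lambda]$ to the $d\times r$ isometries. Let $\mathcal K_n$ be the Euclidean space of real polynomial filters of degree less than $n$.

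\emph{Step 1: matching second moments.} Let $\iota_1,\dots,\iota_r$ be the standard basis of $\R^r$, and let $\iota$ be uniform on it and independent of $x$. Put
\[
X=\sqrt{s/n}\ \sum_{t=0}^{n-1}x_t\,\iota'\,L^t\in\mathcal K_n .
\]
This filter carries a piece of a path of $x$ in one random column. It is centered, and $\E\|X\|^2=1$.

Diagonalize $A(\lambda)$ measurably on $(0,1/2)$. Partition $[0,r)$ into $d$ half-open intervals whose lengths are the eigenvalues. For $\zeta$ uniform on $[0,1)$, select the eigenvectors whose intervals meet $\zeta+\Z$. Since the lengths are at most one, exactly $r$ are selected, each with probability equal to its eigenvalue. Use them as the columns of $V[\lambda]$ and extend by conjugation. Then $V\in\mathcal I$ has real coefficients, and $\E V[\lambda]V[\lambda]^*=A(\lambda)$.

Let $U=L^\tau VO\in\mathcal I$, where $\tau$ is uniform on $\{0,\dots,n-1\}$, $O$ is a uniform orthogonal $r\times r$ matrix, and $\tau,V,O$ are independent. Let $U^n$ be the projection of $U$ on $\mathcal K_n$. By dominated convergence,
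\[
\eta_n:=\E\|U-U^n\|^2=r^{-1}\sum_k\min(1,|k|/n)\,\E\|V_k\|_F^2\to0 .
\]
For real $d\times r$ matrices $M_0,\dots,M_{n-1}$,
\begin{align*}
\E\Big(\sum_t\tr M_t'U_t\Big)^2&=\frac1{nr}\sum_{\tau=0}^{n-1}\E\Big\|\sum_tM_t'V_{t-\tau}\Big\|_F^2\\
&\le\frac1{nr}\sum_{t,\tilde t}\tr M_t'\Gamma(t-\tilde t)M_{\tilde t}=\E\Big(\sum_t\tr M_t'X_t\Big)^2 .
\end{align*}
The inequality comes from extending the sum to all $\tau\in\Z$. So the second moment matrix of $U^n$ is at most that of $X$, and the difference has trace $\eta_n$. Add an independent centered Gaussian vector to $U^n$, to obtain $Y\in\mathcal K_n$ with the same second moment matrix as $X$. Then $\E\|Y-U\|^2=2\eta_n$. Let $W$ have the law of $Y/\|Y\|$ under the probability weighted by $\|Y\|^2$. It too has the second moment matrix of $X$, and
\[
\E\D(W)^2\le\E\big\|Y-\|Y\|U\big\|^2\le4\,\E\|Y-U\|^2=8\eta_n .
\]

\emph{Step 2: the filter.} Proposition~\ref{pr:flat}, with tolerance $1/n$, gives filters $c_m\in\mathcal K_n$ indexed by $m\in\Lambda\subset\Z^J$. For an integer $H$, put $k(m)=\sum_{l=1}^JH^lm_l$ and
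\[
\Delta(L)=|\Lambda|^{-1/2}\sum_{m\in\Lambda}L^{k(m)}c_m(L).
\]
As $H\to\infty$, the curve $(\lambda,H\lambda,\dots,H^J\lambda)$ becomes equidistributed in $\T^{J+1}$, because each nontrivial character eventually integrates to zero along it. Hence $\D(\Delta)^2$ converges to the integral in Proposition~\ref{pr:flat}. Fix $H$ so large that $\D(\Delta)^2<8\eta_n+1/n$ and the delays $k(m)$ differ by more than $2n$.

Choose a nearest isometry to $\Delta[\lambda]$ measurably on $(0,1/2)$. Complete it to a unitary matrix and extend by conjugation. Lemma~\ref{le:rational} then gives $\delta_n=(\delta_{n,1},\delta_{n,2})$ whose first $r$ columns satisfy
\begin{equation}\label{eq:near}
\|\delta_{n,1}-L^{k_n}\Delta\|\to0
\end{equation}
for suitable delays $k_n$.

\emph{Step 3: the limit.} Let $\varepsilon^{(n)}_1$ consist of the first $r$ shocks, taken as standardized Poisson variables with parameter $s/(n|\Lambda|)$. Let $\varepsilon^{(n)}_2$ consist of the Gaussian shocks. Put $\psi(v)=e^{\ii v}-1-\ii v$, and let $\theta$ be supported on $1,\dots,T$, with $T\le n$. A window of $T$ lags meets at most one block of $\Delta$. So the characteristic function of $\Delta(L)\varepsilon^{(n)}_1$ at $\theta$ is the exponential of
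\[
\frac1{|\Lambda|}\sum_{m\in\Lambda}\ \frac sn\sum_{j=1}^r\sum_{\tau\in\Z}\psi\Big(\sqrt{n/s}\sum_t\theta_t'c_{m,t-\tau}\,\iota_j\Big).
\]
The function $\psi$ is $2$-Lipschitz. By the Cauchy--Schwarz inequality, the term indexed by $m$ is Lipschitz in $c_m$, with constant $2r\sqrt s\,\|\theta\|_1$. Replacing the average over $m$ by an expectation over $X$ therefore costs $O(1/n)$. It gives
\[
\frac sn\sum_{\tau\in\Z}\E\psi\Big(\sum_t\theta_t'x_{t-\tau}1\{0\le t-\tau<n\}\Big)\ \longrightarrow\ s\big(\E e^{\ii\theta\cdot x}-1\big).
\]
Here $n-T+1$ terms contain the full window, and at most $2T$ other terms are nonzero, each of them bounded. The exponential of the limit is the characteristic function of $x^{(1)}+\dots+x^{(N)}$.

Similarly, the autocovariance of $\Delta(L)\varepsilon_1^{(n)}$ at a fixed lag $k\ge0$ is the average over $m$ of the bounded quadratic form $\sum_tc_{m,t+k}c_{m,t}'$. It equals $(1-k/n)\Gamma(k)+O(1/n)$. By \eqref{eq:near} and stationarity, both limits also hold for $\delta_{n,1}(L)\varepsilon_1^{(n)}$. The remaining term $\delta_{n,2}(L)\varepsilon_2^{(n)}$ is independent of it and Gaussian, with spectral density $I-\delta_{n,1}\delta_{n,1}^*$. Its autocovariances converge to those of $g$.
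\end{proof}

\subsection{Bound on the power of any test}

We can now state the first half of the main result.

\begin{theorem}\label{th:converse}
Let $P$ satisfy Assumption~\ref{as:data}, and let $r\in\{0,\dots,d\}$ satisfy $\nu\le r$. For every $T$ and every test $\varphi$,
\[
\E_P\varphi\le e\,\alpha_r(\varphi).
\]
Suppose in addition that $P$ is generated by \eqref{eq:model} with i.i.d., infinitely divisible shock vectors of mean zero and covariance $I$, whose components may be dependent. Then $\E_P\varphi\le\alpha_r(\varphi)$.
\end{theorem}

\begin{proof}
If $r=0$, then $y$ is Gaussian by Lemma~\ref{le:closed}, so $P\in\mathcal M_0(f)$. Let $r\ge1$. By the same lemma, $u$ has the law of an independent sum $x+g$, where $g$ is Gaussian and $x$ has spectral density $A$ with $0\le A\le I$ and $\tr A\le r$. Transfer from $g$ to $x$ an independent Gaussian process with spectral density $(I-A)(r-\tr A)/(d-\tr A)$, read as zero where $\tr A=d$. We may thus assume $\tr A=r$.

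Apply Proposition~\ref{pr:imitate} with $s=1$, and put $y^{(n)}=\Psi(L)\delta_n(L)\varepsilon^{(n)}$. The rational matrix $\Psi\delta_n$ is finite and nonsingular at zero and on the unit circle. Taking a scalar common denominator puts it in the form \eqref{eq:model}. The coefficients of $\Psi$ are summable, and $\delta_n(L)\varepsilon^{(n)}$ and its limit are white noise. By truncating $\Psi$, we see that $y^{(n)}$ converges in finite-dimensional distributions to
\[
y^\infty=\Psi(L)\big(x^{(1)}+\dots+x^{(N)}+g\big).
\]
Conditionally on $N=1$, an event of probability $1/e$, this process has law $P$.

Fix $a\in(0,1)$. Replace $\varepsilon^{(n)}$ by $\sqrt{1-a}\,\varepsilon^{(n)}+\sqrt a\,z$, where $z$ is independent standard Gaussian white noise. The resulting law belongs to $\mathcal M_r(f)$. It is the law of $\sqrt{1-a}\,y^{(n)}+\sqrt a\,w$, where $w$ is independent and Gaussian with spectral density $f$. The function $\varphi_a(v)=\E\varphi(\sqrt{1-a}\,v+\sqrt a\,w)$ is bounded and continuous on $\R^{dT}$. Therefore
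\begin{equation}\label{eq:power}
\alpha_r(\varphi)\ge\lim_n\E\varphi_a(y^{(n)})=\E\varphi_a(y^\infty)\ge e^{-1}\E_P\varphi_a .
\end{equation}
The sample has a density, and translations and dilations are continuous in $L^1$. So $\E_P\varphi_a\to\E_P\varphi$ as $a\to0$, which proves the first claim.

In the infinitely divisible case, Proposition~\ref{pr:formula} lets us take $x$ to be the filtered non-Gaussian part of the shocks, plus the Gaussian transfer. Its characteristic function has the form $e^{\ell}$, and for each integer $s\ge1$, $e^{\ell/s}$ belongs to a centered stationary process with spectral density $A/s$. Apply Proposition~\ref{pr:imitate} to that process. The Poisson sum has characteristic function $\exp(s(e^{\ell/s}-1))$, which tends to $e^\ell$ as $s\to\infty$. So $\E\varphi_a(y^\infty)\to\E_P\varphi_a$, and the factor $e^{-1}$ in \eqref{eq:power} disappears.
\end{proof}

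The theorem can be read as follows. An all-pass filter can spread one Gaussian shock thinly over many directions. It can also make one Poisson shock appear as several unrelated disturbances. What it must preserve is the total Gaussian variance, which equals $d-r$ at every frequency. The imitating models are causal, and their $r$ non-Gaussian shocks are skewed and leptokurtic, with moments of all orders. The bound therefore also holds for the nulls of \citet{cabello} that the third or fourth order spectrum has rank exactly $r$.

\section{Estimating the effective non-Gaussian dimension}

\subsection{Lower confidence bound}

The preserved Gaussian variance leads to a test. If $y=x+g$, the empirical characteristic function must be close to a product of two characteristic functions, one of them that of $g$. This holds conditionally on $x$, so no restriction on the tails or the dependence of $x$ is needed.

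List the nonzero, finitely supported rational sequences as $\theta^{(1)},\theta^{(2)},\dots$, with repetitions allowed, so that $\theta^{(k)}$ is supported on dates $1,\dots,k$. Let $\mathcal C_T$ be a nonempty, possibly data-dependent set of continuous positive definite spectral densities. If the reduced form is known, take $\mathcal C_T=\{f\}$.

\begin{algo}[Lower confidence bound at level $1-\alpha$]\mbox{}
\begin{enumerate}
\item Put $m=\lfloor T^{1/3}\rfloor$ and $n=T-m+1$. For $\theta\in\{\theta^{(1)},\dots,\theta^{(m)}\}$, compute
\[
\hat\phi(\theta)=\frac1n\sum_{t=0}^{n-1}\exp\Big(\ii\sum_k\theta_k'y_{t+k}\Big).
\]
\item Call $s\in[0,d]$ feasible if there are $\tilde f\in\mathcal C_T$, $h\in\mathcal H_s(\tilde f)$ and a characteristic function $\chi$ on $\R^{dm}$ such that, for each of these $\theta$,
\begin{equation}\label{eq:feasible}
\big|\hat\phi(\theta)-\chi(\theta)e^{-q_h(\theta)/2}\big|<2\|\theta\|_1\sqrt{\|\tilde f\|_\infty\log(4m/\alpha)/n}\,.
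\end{equation}
\item Let $\hat\nu_T$ be the infimum of the feasible $s$. Reject $d_{ng}\le r$ if $\hat\nu_T>r$, and report $\lceil\hat\nu_T\rceil$.
\end{enumerate}
\end{algo}

The value $s=d$ is feasible, with $h=0$ and $\chi=\hat\phi$. For fixed $\mathcal C_T$, the events $\{\hat\nu_T<s\}$ are open, so $\hat\nu_T$ is measurable. For random $\mathcal C_T$, read the probabilities of errors below as outer probabilities.

\begin{theorem}\label{th:bound}
Let $y$ be centered and stationary, with a continuous positive definite spectral density $f$.
\begin{enumerate}
\item[(i)] For every $T$ and $\alpha\in(0,1)$, $\Pr(\hat\nu_T>\nu,\ f\in\mathcal C_T)\le\alpha$.
\item[(ii)] Suppose that $y$ is ergodic, that $\alpha=\alpha_T\in[1/T,1)$, and that $\sup_{\tilde f\in\mathcal C_T}\|\tilde f-f\|_\infty\to0$ in probability. Then $\Pr(\hat\nu_T<s)\to0$ for every $s<\nu$.
\end{enumerate}
\end{theorem}

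\begin{proof}
(i) By Lemma~\ref{le:closed}, we may write $y=x+g$, where $g$ has spectral density $h\in\mathcal H_\nu(f)$. Condition on $x$. The mean of $\hat\phi(\theta)$ is then $\chi(\theta)e^{-q_h(\theta)/2}$, where $\chi$ is the empirical characteristic function of the blocks of $x$. The Gaussian vector $(\sum_k\theta_k'g_{t+k})_{0\le t<n}$ has a covariance matrix of norm at most $\sigma^2=\|\theta\|_1^2\|f\|_\infty$. The real and imaginary parts of $\hat\phi(\theta)$ are $n^{-1/2}$-Lipschitz functions of this vector. By Gaussian concentration, $\hat\phi(\theta)$ differs from its conditional mean by $c$ or more with probability at most $4\exp(-nc^2/(4\sigma^2))$. For the tolerance in \eqref{eq:feasible} with $\tilde f=f$, this equals $\alpha/m$. So, outside an event of probability at most $\alpha$, the value $\nu$ is feasible whenever $f\in\mathcal C_T$.

(ii) Let $0\le s<\nu$. By Lemma~\ref{le:closed}, there are $k_0$ and $\eta>0$ with the following property. Whenever $\|\tilde f-f\|_\infty\le\eta$, $h\in\mathcal H_s(\tilde f)$ and $\chi$ is a characteristic function,
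\[
\max_{k\le k_0}\big|\phi(\theta^{(k)})-\chi(\theta^{(k)})e^{-q_h(\theta^{(k)})/2}\big|>\eta .
\]
Otherwise a sequence of counterexamples would give $\nu\le s$. At these $k_0$ points, $\hat\phi\to\phi$ by the ergodic theorem, and the tolerances in \eqref{eq:feasible} tend to zero. With probability tending to one, neither $s$ nor any smaller value is feasible.
\end{proof}

\subsection{The threshold}

Every law in $\mathcal M_r(f)$ has $\nu\le r$, by Proposition~\ref{pr:formula}. The two theorems therefore combine as follows.

\begin{corollary}\label{co:main}
Let $P$ satisfy Assumption~\ref{as:data}, with $f$ known, and let $r\in\{0,\dots,d\}$.
\begin{enumerate}
\item[(i)] Tests $\varphi_T$ with $\alpha_r(\varphi_T)\to0$ and $\E_P\varphi_T\to1$ exist if and only if $\nu>r$.
\item[(ii)] With $\alpha=1/T$, the statistic $\lceil\hat\nu_T\rceil$ exceeds $d_{ng}$ with probability at most $1/T$ in every model in $\mathcal M_d(f)$. Under $P$, it equals $\lceil\nu\rceil$ with probability tending to one.
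\item[(iii)] If a statistic $\hat d_T$ exceeds $d_{ng}$ with probability at most $\alpha$ in every model in $\mathcal M_d(f)$, then $P(\hat d_T>\lceil\nu\rceil)\le e\alpha$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{th:bound} gives the first claim of (ii), and also $P(\lceil\nu\rceil-1<\hat\nu_T\le\nu)\to1$. This proves (ii) and the sufficiency in (i). Theorem~\ref{th:converse} gives the necessity in (i). Applied with $r=\lceil\nu\rceil$ to the test $1\{\hat d_T>r\}$, it gives (iii).
\end{proof}

The test remains valid under a much larger null. Suppose that $\varepsilon_t$ in \eqref{eq:model} is any stationary white noise with covariance $I$, and that $d-r$ of its components form a Gaussian process independent of the others. Then $\nu\le r$, whatever the dependence among the other $r$ shocks. Allowing conditional heteroskedasticity or common volatility in those shocks does not move the threshold.

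\subsection{Estimated reduced form}

If $\mathcal C_T$ misses $f$ with probability at most $\alpha'$, the test has size at most $\alpha+\alpha'$. No expansion in estimated residuals is required, because $\hat\phi$ is computed from $y$ itself.

One way to obtain a shrinking set with uniform coverage is to assume that the shocks in Assumption~\ref{as:shocks} have fourth moments at most $K$. An entry of a sample autocovariance based on $n$ products is a quadratic form in the shocks. Its matrix has rank at most $n$ and norm at most $\|f\|_\infty/n$. Its variance is therefore at most $2K\|f\|_\infty^2/n$, whatever the all-pass filter. If the reduced form is a VAR of known order, with parameters in a compact set of stable and nonsingular models, Chebyshev's inequality gives such a set $\mathcal C_T$. Under this smaller null, $\nu>r$ is still sufficient for a consistent test. We do not claim that it is necessary there.

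\section{Examples and Implications}

\subsection{Common shock distributions}

By Proposition~\ref{pr:formula}, $\lceil\nu\rceil=d_{ng}$ exactly when the shares $\gamma_j$ of the non-Gaussian shocks sum to less than one. Exponential, chi-square, Laplace and Student laws have $\gamma_j=0$, because their characteristic functions decay more slowly than every Gaussian one. Each simulation design in \citet{cabello} has at most one non-Gaussian shock with $\gamma_j>0$, a normal mixture. In all of these designs, the estimator in Corollary~\ref{co:main}(ii) is consistent for $d_{ng}$.

Now let each shock be Gaussian noise plus independent compound Poisson jumps with all moments finite. Then $\nu$ is the sum of the variance shares of the jumps. With three shocks and jump shares of $30\%$, we have $d_{ng}=3$, and the fourth order spectrum has rank three. Yet $\nu=0.9$. No test of $d_{ng}\le1$ has power above its size against this process. Any test that is consistent against it, including any consistent rank test, has size tending to one over $\mathcal M_1(f)$.

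Since $\nu\le d$ always holds, Theorem~\ref{th:converse} with $r=d$ covers every process satisfying Assumption~\ref{as:data}. A $5\%$ test of the two independence assumptions, valid over $\mathcal M_d(f)$, has power below $14\%$ against all of them. Multivariate Student shocks with finite variance share a volatility factor and are infinitely divisible. Against them, power is at most $5\%$.

Even when $\nu>r$, the required sample can be very large.

\begin{corollary}
Let $y_t=B\varepsilon_t$, with i.i.d., mutually independent, standardized Student shocks with $k>2$ degrees of freedom. For $1\le r<d$, every test satisfies
\[
\E_P\varphi\le e\,\alpha_r(\varphi)+\frac{Td^2}{r}\,\Pr\Big(\chi^2_k>\frac{(k-2)d}{d-r}\Big).
\]
\end{corollary}

\begin{proof}
Write a shock as $\sqrt VZ$, where $V=(k-2)/\chi_k^2$ and $Z$ is an independent standard normal variable. Put $\gamma=1-r/d$ and $p=\Pr(V<\gamma)$, which is the probability in the statement. We may assume $pd/r\le1$. Let $E$ be the union of $\{V<\gamma\}$ and an independent event of probability $\gamma p/(1-\gamma)$. Then $\Pr(E)\le pd/r$. Since $\E(V-\gamma)_+\ge1-\gamma$, we have $\E[(V-\gamma)1_E]\ge0$. On $E$, replace $V$ by $\E[V\mid E]\ge\gamma$. The new shock has variance one and a Gaussian summand of variance $\gamma$. The new process has $\nu\le r$, and its sample differs from the original with probability at most $Td\cdot pd/r$. Apply Theorem~\ref{th:converse} to it.
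\end{proof}

For example, take $d=6$, $k=10$ and $r=5$. Then $\Pr(\chi^2_{10}>48)<6.3\times10^{-7}$. A test of size $5\%$ for the presence of a Gaussian shock has power below $0.19$, even with $10{,}000$ observations.

\subsection{Point estimation with bounded moments}

Theorem~\ref{th:converse} uses uniform size and unbounded kurtosis. An obstruction remains without either, once the all-pass filter may have infinite order.

\begin{proposition}
Let $d\ge2$. There is $K<\infty$ such that no estimator of $d_{ng}$ is consistent at every process $y_t=\delta(L)\varepsilon_t$, where $\delta$ is an absolutely summable all-pass filter and the shocks satisfy Assumption~\ref{as:shocks} with eighth moments at most $K$.
\end{proposition}

\begin{proof}
Let $\zeta$ be the standardized sum of a random sign and an independent standard normal variable. Let the first component of $\varepsilon_t$ have the law of $\zeta$, and let the others be Gaussian. For an orthogonal matrix $Q$ with no zero in its first column, put
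\[
R_{Q,N}(L)=D_N(L)^{-1}QD_N(L),\qquad D_N(L)=\operatorname{diag}(1,L^N,\dots,L^{(d-1)N}).
\]
This filter is all-pass. Its $\ell^1$ distance from $I$ tends to zero as $Q\to I$, uniformly in $N$. The process $D_N(L)\varepsilon$ has the law of $\varepsilon$. On any $N$ consecutive dates, distinct entries of $R_{Q,N}(L)\varepsilon$ use distinct dates of $D_N(L)\varepsilon$. There they have the law of i.i.d.\ shock vectors $\varepsilon^Q$ with independent components, distributed as $Q_{j1}\zeta+(1-Q_{j1}^2)^{1/2}Z$ with $Z$ an independent standard normal variable. All $d$ components have nonzero fourth cumulant. Their eighth moments, and those of $\varepsilon$, have a common bound $K$.

Suppose that $\hat d_T$ is consistent on the stated class. Start with $\delta_0=I$. Given a finite all-pass filter $\delta_{k-1}$, choose $Q_k$ as above and close to $I$. Consistency at $\delta_{k-1}(L)\varepsilon^{Q_k}$ gives $T_k\ge k$ with $\Pr(\hat d_{T_k}=d)>1-1/k$. For large $N_k$, the filter $\delta_k=\delta_{k-1}R_{Q_k,N_k}$ applied to $\varepsilon$ gives a sample of size $T_k$ with the same law.

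For every all-pass $\delta$, the process $\delta(L)\varepsilon$ contains independent Gaussian white noise of variance $1/2$. So the law of a sample of fixed size is continuous in total variation as $\delta$ varies over all-pass filters in $\ell^1$. The inequality at $T_k$ thus persists near $\delta_k$. Choose each later $Q$ so close to $I$ that the $\delta_k$ converge in $\ell^1$ to an all-pass filter $\delta$ at which all these inequalities hold. Then $\delta(L)\varepsilon$ has $d_{ng}=1$, while $\Pr(\hat d_{T_k}=d)\to1$. This is a contradiction.
\end{proof}

\section{Conclusion and Final Remarks}

We asked how much of the SIS can be verified when root location, lag orders and shock distributions are all left free. Given the reduced form, and for data satisfying Assumption~\ref{as:data}, the hypothesis of independent shocks with $d_{ng}\le r$ has exactly one consistently refutable implication. The standardized RF errors must contain independent Gaussian noise whose spectral density has trace at least $d-r$ at almost every frequency. The rank of a higher-order spectrum describes the population, while this trace determines what a valid test can establish.

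Three questions remain open. We do not know whether the factor $e$ is sharp outside the infinitely divisible case. The imitating models have very long lags and very high kurtosis, and we have not determined the threshold under a stated bound on either. Finally, we have not studied the computation or the small-sample power of Algorithm 1. The results do show that a valid and consistent claim of more than $\lceil\nu\rceil$ non-Gaussian shocks must rest on some restriction beyond \eqref{eq:model} and Assumption~\ref{as:shocks}, and that restriction belongs among the identifying assumptions.

\end{document}
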